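\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A logarithmic heavy-traffic law for max-min fair bandwidth sharing
in a large star-shaped network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study max-min fair sharing in a symmetrical star-shaped network with
non-oriented routes, Poisson arrivals and exponential volumes. Let the
number of links tend to infinity, and then the load $\rho$ to $1$. We
prove that the stationary number of connections on a link is
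equivalent, in $L^1$, to $\frac{1}{2(1-\rho)}\log\frac1{1-\rho}$. No
chaos propagation hypothesis is made. The proof compares each link with
a monotone family of fluid links driven by the network itself.
\end{abstract}

\section{Model description}\label{sec.model}

Take $N$ links of unit bandwidth, joined at a central node. Every
unordered pair $\{j,k\}$ of distinct links is a route; this is the
non-oriented star of Delcoigne and de La Fortelle~\cite{DF}. Connections
arrive on the routes according to independent Poisson processes of
intensity $\rho/(N-1)$, and their volumes are independent and
exponential with mean $1$. Each link thus has load $\rho<1$. Let $X_k$
be the number of connections on link $k$.

Bandwidth is shared according to \emph{max-min fairness}. The rates
$q_e$ of the connections add up to at most $1$ on each link, and every
connection crosses a saturated link on which no rate exceeds its own.
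These conditions determine the rates~\cite{BG}. Define the \emph{share}
$r_k$ as the largest rate on link $k$ if this link is saturated, and as
$+\infty$ otherwise. Then
\begin{equation}\label{eq.share}
 q_e=r_j\wedge r_k\quad\text{on route }\{j,k\},\qquad r_k\geq 1/X_k .
\end{equation}
The resulting Markov process is ergodic~\cite{VLK,FFLMR}. By Little's
law, the mean transfer time is $\EE X_k/\rho$.

The evaluation of this quantity in a large star was undertaken by
Fayolle, de La Fortelle, Lasgouttes, Massouli\'e and
Roberts~\cite{FFLMR}, in the variant where inbound and outbound links
are distinct. As a share depends on the state of the whole network, they
replaced $r_k$ by $1/X_k$. This is the ``min'' policy, which gives an
upper bound for max-min fairness. From heuristic mean field equations
for that policy, Fayolle and Lasgouttes~\cite{FL} obtained
$\EE X_k\approx A^{-1}(1-\rho)^{-2}$, with $A\approx1.30$. On the other
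side, no policy does better than an isolated link, for which
$\EE X_k=\rho/(1-\rho)$.

Later work has mostly dealt with a fixed network. Bramson~\cite{Bra}
proved stability of max-min fairness for non-exponential volumes. Kang
\emph{et al.}~\cite{KKLW} proved multiplicative state space collapse for
$\alpha$-fair policies with $\alpha$ finite, and a diffusion limit for
proportional fairness under a local traffic condition. Stationary
estimates for these policies are found in~\cite{STZ,WMSY}. We know of no
result locating max-min fairness in a large star between the orders
$(1-\rho)^{-1}$ and $(1-\rho)^{-2}$.

Theorem~\ref{theo.main} settles this question for the model above. In
stationary regime,
\[
 \lim_{\rho\to1}\ \limsup_{N\to\infty}\
 \EE\Bigl|\frac{(1-\rho)X_k}{\log\frac1{1-\rho}}-\frac12\Bigr|=0 .
\]
Hence, when $N\to\infty$ and then $\rho\to1$, the mean transfer time is
equivalent to
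\[
 \frac{1}{2(1-\rho)}\log\frac1{1-\rho}.
\]

The following heuristic may serve as a guide. Put $\eps=1-\rho$, rank
the links by occupancy, and let $X(u)$ and $1/p(u)$ be the occupancy and
the share at quantile $u$. A connection between quantiles $u$ and $u'$
lasts about $p(u\vee u')$, so that $X(u)\approx\int_0^1p(u\vee u')du'$
and $X'(u)\approx up'(u)$. Nearly all links are saturated, and their
occupancies are random walks with drift $-\eps$. This gives
$X'(u)\approx1/\eps$ for small $u$, whence
$p(u)\approx\EE X_k-\eps^{-1}\log(1/u)$. A fraction $\eps$ of the
bandwidth must remain unused, which requires $p$ to vanish near the
quantile $\sqrt\eps$, where fluctuations blur the ranking.

Section~\ref{sec.apriori} contains tail estimates. The fluid links are
built in Section~\ref{sec.probes} and compared with the actual links in
Section~\ref{sec.comp}. In Section~\ref{sec.asym}, two inductions locate
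the lower edge of the distribution of $X_k$, one from above and one from
below.

\section{A priori estimates for the empirical measure}\label{sec.apriori}

Let $\eps\egaldef1-\rho$ be small and $\Lambda\egaldef\log(1/\eps)$. The
positive constants $C,c$ are absolute, except in Section~\ref{sec.asym}
where they may depend on a parameter $\delta$. The symbol $o(1)$ refers
to $\eps\to0$.

The network is stationary, with time $t\in\RR$. Each connection $e$
carries a Poisson process of \emph{marks} $(t,\ell)\in\RR\times[0,1]$,
of unit intensity. It leaves at the first mark after its arrival such
that $\ell\leq q_e(t-)$. For a vector $v$ and a set $A$ of links, write
\[
 \av{v;A}\egaldef\frac1N\sum_{k\in A}v_k,\qquad
 \av v\egaldef\frac1N\sum_kv_k,\qquad |A|\egaldef\av{1;A}.
\]
Let $w_k\egaldef1-\sum_{e\ni k}q_e$ be the unused bandwidth, so that
$X_k$ increases at rate $\rho$ and decreases at rate $1-w_k$. Put
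\[
 F(x)\egaldef|\{X\leq x\}|,\qquad W(x)\egaldef\av{w;X>x},
\]
and write $F_t$ when the time matters.

The relation $\alpha\preceq\beta$ means that $(\alpha-\beta)^+\to0$ in
probability as $N\to\infty$, \emph{with $\eps$ fixed}. It holds ``on
$E$'' if this is true after multiplication by the indicator of an event
$E$, which may depend on $N$ and on the whole trajectory. It holds
``uniformly'' over a family if the supremum of $(\alpha-\beta)^+$ tends
to $0$. Finitely many such relations can be combined. They can also be
integrated over bounded time intervals, because all the averages used
below have second moments bounded in $N$.

Two standard facts will be needed. First, an arrival or a mark concerns
only two links. So if each $M_k$ is a compensated sum of jumps caused by
connections through $k$, with second moment bounded in $N$, then $\av M$
has variance $O(1/N)$. Suppose that $M_k(0)=0$, that the jumps have size
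at most $1$, and that $\mathcal V_k$ is the predictable quadratic
variation. Applying the remark to the exponential martingales gives, for
$|\theta|\leq1$ and $A$ determined at time $0$,
\begin{equation}\label{eq.expmart}
 \av{\exp(\theta M-\theta^2\mathcal V);A}\preceq|A|.
\end{equation}
In our applications the number of jumps and its compensator are
dominated by affine functions of Poisson variables, which provides the
required moments. In particular, for
$M^X_k(t)\egaldef X_k(t)-X_k(0)+\eps t-\int_0^tw_k$, stopping yields
\begin{equation}\label{eq.displ}
 \bigl|\{\sup_{s\leq t}|M^X(s)|\geq z\}\bigr|
 \preceq2e^{-\theta z+2\theta^2t},\qquad0\leq\theta\leq1 .
\end{equation}

Secondly, let $Ne_\tau(A,B)$ be the sum, over $k\in A$ and $j\in B$, of
the number of arrivals on $\{j,k\}$ in a given interval of length
$\tau$. Let $H(u)\egaldef u\log(e/u)$. There are at most $e^{NH(u)}$
sets with $|A|=u$. Hence Chernoff's bound and a union bound give,
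uniformly in $A$ and $B$,
\begin{equation}\label{eq.edges}
 e_\tau(A,B)\preceq C\tau|A||B|+H(|A|)+H(|B|).
\end{equation}
Note that $H$ increases on $[0,1]$, and $H(u)\leq\theta u+e^{-\theta}$
for every $\theta$.

\begin{lemme}\label{lem.exp}
One has $\EE e^{\eps X_k/4}\leq e^{5/\eps}$ and
$\av{e^{\eps X/8}}\preceq e^{5/\eps}$.
\end{lemme}

\begin{proof}
By~(\ref{eq.share}), if $X_k\geq1$,
\begin{equation}\label{eq.waste}
 w_k\leq\sum_{e\ni k}\Bigl(\frac1{X_k}-\frac1{X_j}\Bigr)^+,
\end{equation}
where $j$ is the other end of $e$. Let $0<\theta\leq\eps/4$ and
$\Phi=\av{e^{\theta X}}$. For $X_k\geq4/(\theta\eps)$,
\[
 e^{\theta X_k}\Bigl(\frac1{X_k}-\frac1{X_j}\Bigr)^+
 \leq\frac{e^{\theta X_j}}{\theta X_kX_j}
 \leq\frac\eps4\,\frac{e^{\theta X_j}}{X_j}.
\]
Summing over connections gives
$\av{we^{\theta X}}\leq\eps\Phi/4+e^{4/\eps}$. If $\Omega$ denotes the
generator, it follows that
\[
 \Omega\Phi=(1-e^{-\theta})\av{(\rho e^\theta-1+w)e^{\theta X}}
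 \leq(1-e^{-\theta})\bigl(e^{4/\eps}-\eps\Phi/4\bigr).
\]
Hence $\EE\Phi\leq4e^{4/\eps}/\eps$, which proves the first claim. For
$\theta=\eps/8$, the martingale part of $\Phi$ then vanishes as
$N\to\infty$. Integrate the drift inequality over $[-t,0]$, and let
$N\to\infty$ and then $t\to\infty$, to get the second claim.
\end{proof}

The next lemma turns a weak bound on the tail into a strong one.

\begin{lemme}\label{lem.tail}
There is an absolute integer $K\geq2$ with the following property. If
$b$ is an integer in $[\Lambda/(2\eps),101\eps^{-2}]$ and
$1-F(2b)\preceq\Lambda^{-3}$, then $m=Kb$ satisfies
\begin{equation}\label{eq.tail}
 \av{X;X>x}\preceq x^{-100},\qquad\forall x\geq m.
\end{equation}
\end{lemme}

\begin{proof}
Let $p=\lceil\Lambda\rceil$ and $\Phi=\av{X^p}$. Let $\mu$ be the least
nonnegative number such that $\Phi\preceq\mu^p$. By Lemma~\ref{lem.exp},
$\mu$ is finite and $\av{X^p;X>\eps^{-3}}\preceq1$.

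Consider the connections present at a given time, and let $N\mathcal O$
be the number of them which survive at a later time. Since
$N^{-1}\sum_eq_e^{1-p}\leq\Phi$, H\"older's inequality shows that the
drift of $\mathcal O$ is at most
$-\mathcal O^{p/(p-1)}\Phi^{-1/(p-1)}$. Its martingale part vanishes.
So the number $N\mathcal O_\tau$ of connections older than $\tau$
satisfies
\[
 \mathcal O_\tau\preceq\mu^p(p/\tau)^{p-1}.
\]

Fix $x\geq4b$ and $\tau=\Lambda^2x$. Let $B=\{X>x\}$, $B'=\{X>x/2\}$,
and let $A$ be the set of unsaturated links of $B$. A link of $A$ has
$\sum_e1/X_j<1$, so more than $x/2$ of its connections lead to $B'$.
By~(\ref{eq.edges}),
\[
 x|A|/2\preceq C\tau|A|\Lambda^{-3}+2H(\Lambda^{-3})+2\mathcal O_\tau,
\]
whence $\tau|A|\preceq1+C\Lambda^2\mathcal O_\tau$.
By~(\ref{eq.waste}), $xW(x)\leq e_\tau(A,B)+2\mathcal O_\tau$. A second
use of~(\ref{eq.edges}) gives
$xW(x)\preceq CH(|B|)+C\Lambda^2\mathcal O_\tau$, and therefore
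\[
 W(x)\preceq\frac\eps4\bigl(1-F(x)\bigr)
 +\frac Cx\Bigl[e^{-c\eps x}
 +\Lambda^2\mu^p\Bigl(\frac2{\Lambda x}\Bigr)^{p-1}\Bigr].
\]
Multiply by $(x+1)^{p-1}-x^{p-1}$ and sum over $4b\leq x\leq\eps^{-3}$.
As $p/\eps\leq4b$,
\[
 \av{wX^{p-1}}\preceq\frac\eps4\av{X^{p-1}}+(Cb)^p+(C\mu/\Lambda)^p.
\]
On the other hand, separating the links with $X_k\leq Cp/\eps$ from the
others,
\[
 \Omega\Phi\leq p\,\av{(w-3\eps/4)X^{p-1}}+(Cb)^p,
\]
while $\Phi\preceq\eps^{-3}\av{X^{p-1}}+1$. Integrating as in
Lemma~\ref{lem.exp} and using $\eps^{-1}\leq e^p$, we get
$\mu^p\leq(Cb)^p+(C\mu/\Lambda)^p$. Thus $\mu\leq Cb$, and
$\av{X;X>x}\preceq x(Cb/x)^p$. This implies~(\ref{eq.tail}) for $K$
large enough.
\end{proof}

\section{A monotone family of fluid links}\label{sec.probes}

In this section and the next, $m=Kb$ is as in Lemma~\ref{lem.tail} and
satisfies~(\ref{eq.tail}). Given $2\leq L\leq\Lambda^5$, put
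\[
 R\egaldef L/m,\qquad\nu\egaldef m^{-1/2},\qquad T\egaldef\Lambda^2m,
\]
\[
 \hat r_j\egaldef(r_j\vee m^{-1})\wedge R,\qquad
 G(\ell)\egaldef|\{\hat r\geq\ell\}|.
\]
Observe that $\eps\leq C\nu$ and $\Lambda\leq\log m\leq3\Lambda$.

A \emph{probe} is a fluid link which sees the shares of the actual links
and has no influence on them. It has a share $\sigma(t)$ and contents
$y_j(t)$, $Y(t)$, governed by
\begin{equation}\label{eq.probe}
 \dot y_j=\rho-a_jy_j,\qquad a_j\egaldef\sigma\wedge\hat r_j,\qquad
 \dot Y=\rho-\sigma Y.
\end{equation}
Its output is $S\egaldef\av{ay}$. Before a deterministic \emph{launch
time} $t_0\leq\infty$, set $\sigma=1/m$ and $y_j=Y=\rho m$. From $t_0$
on, $\sigma$ is the largest number in $[1/m,R]$ for which
$S\leq\rho+\nu$, so that $S=(\rho+\nu)\wedge\av{\hat ry}$. The region
\[
 \rho m/L\leq Y\leq y_j\leq\rho m
\]
is invariant. There, for fixed $N$ and $\hat r$, the vector $a$ is a
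Lipschitz function of $y$. Hence the probe is a well-defined adapted
process. Its \emph{level} is
\[
 D(t)\egaldef\rho m-\nu(t-t_0)^+ .
\]
One has $\av y\geq D$, with equality as long as $\sigma$ has not reached
$R$. Probes will be designated by their level at a given time, the level
$\rho m$ standing for the probe which is never launched.

\begin{lemme}\label{lem.order}
Consider two probes, and let primes refer to the one launched later.
Then $y\leq y'$, $Y\leq Y'$, $\sigma\geq\sigma'$ and
$\av{y'-y}\leq D'-D$. Moreover:
\begin{itemize}
\item[(a)] at all times,
\[
 Y\int_{\sigma'}^\sigma G(\ell)d\ell\leq\sigma'(D'-D)+\nu\ind{t<t_0'};
\]
\item[(b)] if $g>0$ and $G(\sigma)\succeq g$ at each time of $(t_0,t]$,
then $Y'-Y\preceq(D'-D)/g$ at time $t$.
\end{itemize}
\end{lemme}

\begin{proof}
Increasing one coordinate of $y$ lowers $\sigma$, and so raises the
derivatives of the other coordinates. The system is therefore
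cooperative, and the order $y\leq y'$, which holds up to time $t_0'$, is
preserved. The order of the shares and of the $Y$'s follows. Next,
\[
 \frac d{dt}\av{y'-y}=S-S'=\av{(a-a')y}-\av{a'(y'-y)}
 \geq Y\int_{\sigma'}^\sigma G-\sigma'\av{y'-y}.
\]
Here $S-S'$ is at most $\nu$ between the two launches, and at most $0$
otherwise. This gives $\av{y'-y}\leq D'-D$ and~(a). Finally,
$\Psi=g(Y'-Y)-\av{y'-y}$ vanishes at $t_0$, and the same computation
gives $\dot\Psi\leq-\sigma'\Psi+L(g-G(\sigma))^+$. This proves~(b).
\end{proof}

Call a probe \emph{admissible} up to time $t$, on an event $E$, if
\[
 S(s)\succeq\rho-\nu\quad\text{and}\quad\av{y(s)}\preceq D(s)+1
 \quad\text{on }E,\qquad\forall s\leq t .
\]
Then $|S-1|\preceq C\nu$. By Lemma~\ref{lem.order}, all higher probes
are admissible too. Admissibility will be obtained from a continuation
principle.

\begin{lemme}\label{lem.cont}
Fix $D_*>0$ and $E$. Suppose that every probe with $D(0)\geq D_*$ which
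is admissible up to time $0$ on $E$ satisfies $\sigma(t)\preceq R/2$ on
$E$, for all $t\leq0$. Then all probes with $D(0)\geq D_*$ are
admissible up to time $0$ on $E$.
\end{lemme}

\begin{proof}
Probes with $D(0)\geq\rho m-1$ are admissible, since $S\geq\av y/m$.
Suppose that $D(0)\geq D_*$ and that the probe with $D'(0)=D(0)+1$ is
admissible. As $\sigma'\preceq R/2$, one has $S'\succeq\rho$ and
$\av{y'}\preceq D'$ at all times $t\leq0$. Hence $\av y\preceq D+1$, and
$\av{\hat ry}\geq\av{\hat ry'}-R\succeq\rho-\nu$. The claim follows by
induction.
\end{proof}

\section{A comparison between actual links and fluid links}
\label{sec.comp}

Fix a probe, admissible up to time $T$ on an event $E$. All relations
$\preceq$ of this section are meant on $E$. We work on the window
$[0,T]$. By stationarity, the results apply to any window $[t-T,t]$ for
a probe admissible up to time $t$.

Each connection arriving on $\{j,k\}$ during the window leaves a
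\emph{copy} at $k$, which is said to lead to $j$, and likewise a copy at
$j$. The copy at $k$ is erased at the first mark $(t,\ell)$ of the
connection with $\ell\leq a_j(t-)$, whether or not the connection is
still present. Let $V_{kj}$ be the number of copies at $k$ leading to
$j$, and
\[
 \tilde X_k\egaldef\sum_jV_{kj},\qquad
 \tilde S_k\egaldef\sum_ja_jV_{kj}.
\]
Let $P_k$ be the number of connections on $k$ which have no copy at $k$.
Let $Q_k$ be the number of copies at $k$ whose connection has left. Thus
$P-Q=X-\tilde X$. Put $U\egaldef P\wedge Q$.

Let $J_k=1$ if some connection on $k$ has a rate below $1/m$, and
$J_k=0$ otherwise. Such a connection has an end with $X>m$, so
(\ref{eq.tail}) gives $\av{(X+m)J}\preceq m^{-90}$. The \emph{error} of
link $k$, at the end of the window, is
\[
 \xi_k\egaldef U_k+|\tilde X_k-D|+m|\tilde S_k-1|+(X_k+m)J_k .
\]
Finally, let
$w^\sigma_k\egaldef1-\sum_{e\ni k}(q_e\wedge\sigma)\geq w_k$, which
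vanishes when $r_k\leq\sigma$.

The first part of the next lemma is a form of the $L^1$ contraction of
order-preserving conservative systems (see Crandall and
Tartar~\cite{CT}).

\begin{lemme}\label{lem.path}
Let $M^U$ be the martingale part of $U$, and
$I^U\egaldef\int_0^Te^{-(T-t)/m}dM^U$. At time $T$,
\begin{align}
 U_k&\leq I^U_k+\int_0^Te^{-(T-t)/m}
   \bigl(2|\tilde S_k(t)-1|+3J_k(t)\bigr)dt,\label{eq.U}\\
 r_k<\sigma&\ \Longrightarrow\ X_k\geq D-2L\xi_k,\label{eq.C1}\\
 r_k\geq\sigma&\ \Longrightarrow\
   0\leq mw^\sigma_k\leq2L\xi_k+L(D-X_k)^+-(X_k-D)^+.\label{eq.C2}
\end{align}
\end{lemme}

\begin{proof}
The index $k$ is omitted. Suppose first that $J=0$, so that
$a_j=\sigma\wedge r_j$ for every connection on the link. The drift of
$P-Q$ is $\tilde S-1+w$.

If $r\geq\sigma$, then $q_e\geq a_j$ and $P$ cannot increase. Its drift
is at most $-P/m$, so that of $Q$ is at most $-P/m+|\tilde S-1|$. If
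$r<\sigma$, then $w=0$, $q_e\leq a_j$, and the same holds with $P$ and
$Q$ exchanged. The drift of a minimum is at most that of a term which
attains it. Hence $U$ has drift at most $-U/m+|\tilde S-1|$.

If $J=1$, the drift of $U$ is at most $1+\tilde S$, and
$U/m\leq\tilde S$. In both cases the drift is at most
$-U/m+2|\tilde S-1|+3J$. Since $U(0)=0$, (\ref{eq.U}) follows.

The two implications are trivial when $J=1$. When $J=0$, compare each
connection with its copy:
\[
 1\leq\tilde S-Q/m+RP\quad\text{if }r<\sigma,\qquad
 1-w^\sigma\geq\tilde S-RQ+P/m\quad\text{if }r\geq\sigma.
\]
It remains to substitute $P=U+(X-\tilde X)^+$ and $Q=U+(\tilde X-X)^+$.
\end{proof}

When the errors are small, the occupancies at time $0$ determine the
order of the shares throughout the window.

\begin{lemme}\label{lem.sandwich}
Let $h\geq\Lambda^3\sqrt m$ and $\beta\geq1/m$. Suppose that
\begin{equation}\label{eq.hyp}
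 \av{(2L\xi-h/4)^+}\preceq\beta h
\end{equation}
for the given probe and all higher ones, on every window ending no later
than $T$. Let $D'\geq D$ be the levels at time $T$ of a second probe and
of the given one. For each $s\in[0,T]$, each of the following
implications fails for a proportion $\preceq C\Lambda^2\beta$ of the
links:
\begin{itemize}
\item[(i)] $X_k(0)\geq D'+h\ \Rightarrow\ r_k(s)<\sigma'(s)$;
\item[(ii)] $X_k(0)\leq x\ \Rightarrow\ X_k(s)\leq x+h$, provided that
$x\geq D+h$;
\item[(iii)] $X_k(0)\leq D'-2h\ \Rightarrow\ r_k(s)\geq\sigma'(s)$,
provided that $D'\geq D+3h$.
\end{itemize}
\end{lemme}

\begin{proof}
During the window, levels vary by at most $\nu T\leq h/8$.
By~(\ref{eq.displ}),
\begin{equation}\label{eq.osc}
 X_k(t)-\int_0^tw_k\quad\text{has oscillation at most $h/8$ on $[0,T]$,}
\end{equation}
except for a proportion $\preceq m^{-100}$ of the links. Also
$|\{2L\xi>h/2\}|\preceq4\beta$. Thus (i) follows from~(\ref{eq.C2}) at
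time $s$.

By~(\ref{eq.C2}) again, $\av{w;X>D+h}\preceq\beta h/m$ at each time of
the window. A link which satisfies~(\ref{eq.osc}) and violates~(ii) has
$\int_0^Tw_k\ind{X_k>x}\geq h/2$. The proportion of these links is
therefore $\preceq2T\beta/m$. Lastly, (iii) follows from~(ii)
and~(\ref{eq.C1}).
\end{proof}

We now estimate the errors. For $j\neq k$, introduce the martingales
\[
 M_{kj}(t)\egaldef V_{kj}(t)
 -\int_0^t\Bigl(\frac\rho{N-1}-a_jV_{kj}\Bigr)ds,
\]
and set $M_{kk}=0$. For $g\in[0,1]^N$ and $t\leq T$, let
\[
 \xi^g_k(t)\egaldef\sum_jg_jV_{kj}(t)-\av{gy(t)},\qquad
 I_k(f)\egaldef\sum_j\int_0^tf_j(s)dM_{kj}(s),
\]
the integrals being taken pathwise. Variation of constants gives
\begin{equation}\label{eq.duhamel}
 \xi^g(t)=I(f)+O\Bigl(me^{-t/m}+\frac mN\Bigr),\qquad
 f_j(s)=g_j\exp\Bigl(-\int_s^ta_j\Bigr).
\end{equation}
This function $f$ is not adapted: it depends, through the shares, on the
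noise against which it is integrated. Hence the need for uniform
estimates.

Call $X_j(0)\wedge m$ the \emph{type} of link $j$. Let $\mathcal F_t$ be
the class of $f$ such that $f_j$ depends on $j$ only through its type,
is $R$-Lipschitz on $[0,t]$, and satisfies $|f_j(s)|\leq e^{-(t-s)/m}$.
Part~(b) below uses a union bound of the kind familiar for sparse random
graphs (see e.g.~\cite{FO}).

\begin{lemme}\label{lem.noise}\mbox{ }
\begin{itemize}
\item[(a)] Let $u\geq1$ and let $A$ be determined at time $0$. Uniformly
in $f\in\mathcal F_t$,
\[
 \av{(|I(f)|-3Lu\sqrt m)^+;A}\preceq2\sqrt m\,e^{-u}|A|+m^{-20}.
\]
The same bound holds for $I^U$.
\item[(b)] There is a power $\Pi=\Lambda^C$ such that, for $s\leq T$,
$1/m\leq\gamma\leq1$ and $z\geq2\Pi\sqrt{m\gamma}$,
\[
 \av{(|M(s)v|-z)^+}\preceq2\Pi^2\gamma\,(1+m\gamma/z),
\]
uniformly in $v\in[-1,1]^N$ with $\av{|v|}\leq\gamma$.
\end{itemize}
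\end{lemme}

\begin{proof}
(a) Both $\tilde X_k$ and $U_k$ jump at rate at most $1+R\tilde X_k$.
For fixed $f$, the quadratic variations of $I_k(f)$ and $I_k^U$ thus
satisfy
\[
 \mathcal V_k\leq2Lm+R\int_0^T(\tilde X_k-2m)^+ds .
\]
Now $\tilde X_k$ is at most the number of connections which have arrived
on $k$ in the window and have had no mark below $1/m$. These numbers are
Poisson with mean at most $m$. They obey a law of large numbers, since
two links have only one route in common. So the integral has average
$\preceq m^{-20}$.

Let $\mathcal E_k$ be the sum of the two exponentials
of~(\ref{eq.expmart}) for $\theta=\pm\nu$. Then
$|I_k|\leq\sqrt m\log\mathcal E_k+\nu\mathcal V_k$ and
$(\log\mathcal E_k-u)^+\leq e^{-u}\mathcal E_k$. This proves the bound
for fixed $f$, and for $I^U$. As a set of functions of type and time,
$\mathcal F_t$ is compact for the uniform norm and independent of $N$.
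The total variation of $(M_{kj})_j$ has bounded mean. Uniformity follows
by taking finite nets.

(b) By convexity, we may assume that $v\in\{0,\pm1\}^N$ has a support
$B$ with at most $\lceil\gamma N\rceil$ elements. Let
$\chi\in\{0,\pm1\}^N$ have support $A$. The martingale
$\sum_{k,j}\chi_kM_{kj}v_j$ has jumps of size at most $2$. Its
predictable quadratic variation is at most
$CN\bigl(T|A||B|+RT\,e_T(A,B)\bigr)$.

There are at most $e^{2N(H(|A|)+H(|B|))}$ pairs $(\chi,v)$ with supports
of given sizes, and $H(u)\leq3\Lambda(u+\gamma)$. Apply Markov's
inequality to the exponential supermartingale of each pair, then a union
bound and~(\ref{eq.edges}). For fixed $0<\theta\leq1$ we obtain,
uniformly in $\chi$ and $v$,
\[
 \av{\chi\,M(s)v}\preceq
 \Pi\Bigl(\theta m\gamma|A|+\frac{|A|+\gamma}\theta\Bigr).
\]
With $\theta=1\wedge(z/(2\Pi m\gamma))$, the right-hand side is at most
$z|A|+\Pi\gamma/\theta$. Now take $A=\{|M(s)v|>z\}$, and for $\chi$ the
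sign of $M(s)v$ on $A$.
\end{proof}

The next theorem is a quantitative state space collapse, in the spirit
of~\cite{KKLW}, with errors of the natural order $\sqrt m$.

\begin{theo}\label{theo.comp}
There is $\kappa=CL^2$ such that the following holds, with
$h_0\egaldef L\kappa\Lambda^3\sqrt m$. Let $B$ be either a random set
with $|B|\leq m^{-1/3}$, or a set $\{X(0)<x'\}$ with $x'\leq m$. Put
$\eta\egaldef\xi+|\xi^{\mathbf 1_B}(T)|$. Then at time $T$, for
$D\leq x\leq\infty$ and $u\geq1$,
\begin{align}
 \av{(\eta-\kappa u\sqrt m)^+;X\leq x}
 &\preceq\kappa\sqrt m\,e^{-u}F(x+2h_0)+m^{-1/7},\label{eq.main}\\
 \av{w^\sigma;X>D+h_0/2}&\preceq m^{-8/7}.\label{eq.far}
\end{align}
Moreover, for $h\geq h_0$, each implication of Lemma~\ref{lem.sandwich}
fails for a proportion $\preceq m^{-3/5}$ of the links.
\end{theo}

\begin{proof}
One has $\tilde X-\av y=\xi^{1}$ and $\tilde S-S=R\xi^{a/R}$. By
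admissibility, (\ref{eq.U}) and~(\ref{eq.duhamel}), $\eta$ is bounded by
the sum of three terms:
\begin{itemize}
\item the constant $C\sqrt m$;
\item a nonnegative vector of average $\preceq m^{-10}$;
\item a mixture, with deterministic weights of total mass at most $CL$,
of $|I^U|$ and of vectors $|I(f)|$, where $f$ is given
by~(\ref{eq.duhamel}) with $g=1$, $\mathbf 1_B$ or $a(t)/R$.
\end{itemize}
By Jensen's inequality it suffices to estimate each $I(f)$. Integration
by parts gives
\begin{equation}\label{eq.parts}
 I(f)=M(t)f(t)-\int_0^tM(s)\dot f(s)ds,\qquad\dot f_j=a_jf_j .
\end{equation}
This is a mixture of vectors $M(s)v$ with $|v_j|\leq1$, of total mass
$1+RT\leq\Lambda^C$.

\medskip\noindent\emph{Step 1: a rough bound.} Let $h=m^{2/3}$. Apply
Lemma~\ref{lem.noise}(b) to~(\ref{eq.parts}), with $\gamma=1$ and
$z=h/\Lambda^C$, and Lemma~\ref{lem.noise}(a) to $I^U$. This
gives~(\ref{eq.hyp}) with $\beta=\Lambda^Cm^{-1/3}$, for every
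admissible probe and window. So Lemma~\ref{lem.sandwich} holds with
these values.

\medskip\noindent\emph{Step 2: the rates are nearly functions of the
type.} Fix $s\in[0,T]$. Consider the probes with levels $D_n=D+nh<\rho m$
at time $T$, followed by the probe of level $\rho m$. Let
$\sigma_0\geq\sigma_1\geq\cdots$ be their shares at time $s$. Then
\[
 a_j(s)=\frac1m+\sum_nc_{nj},\qquad
 c_{nj}\egaldef(\hat r_j\wedge\sigma_n-\sigma_{n+1})^+ .
\]
By Lemma~\ref{lem.order}(a), $\av{c_n}\leq R\theta$, where
$\theta=3Lm^{-1/3}$. Replace $c_{nj}$ by $0$ for $n\leq2$, and by
$(\sigma_n-\sigma_{n+1})\ind{X_j(0)\leq D_n-2h}$ for $n\geq3$. The
result is a function of the type. We bound the average change.

The terms $n\leq2$ contribute at most $3R\theta$. For $n\geq3$, the
links which violate (i) or (iii) contribute $\preceq CR\Lambda^2\beta$
in all, since $\sum_n(\sigma_n-\sigma_{n+1})\leq R$. For the other links
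the replacement is exact unless $|X_j(0)-D_n|<2h$, which happens for at
most four values of $n$. As $c_{nj}$ increases with $\hat r_j$, one has
$c_{nj}G(\hat r_j)\leq\av{c_n}$. Moreover
$|\{j:G(\hat r_j)\leq u\}|\leq u$ for all $u$. These links therefore
contribute at most
\[
 4R\int_0^1\Bigl(1\wedge\frac\theta u\Bigr)du\leq CR\theta\Lambda .
\]
Denote by a bar the average over the links of the same type. Since this
operation contracts $L^1$, we have proved that
\[
 \av{|a(s)-\bar a(s)|}\preceq R\Lambda^Cm^{-1/3}.
\]

\medskip\noindent\emph{Step 3: the sharp bound.} Put
$\tilde f_j(s)=\bar g_j\exp(-\int_s^t\bar a_j)$. Then
$\tilde f\in\mathcal F_t$, so Lemma~\ref{lem.noise}(a) applies to
$I(\tilde f)$. Each of the three choices of $g$ satisfies
$\av{|g-\bar g|}\preceq\Lambda^Cm^{-1/3}$. By Step~2, a bound of the
same form holds for $f-\tilde f$, and for its derivative divided by $R$,
at each time $s$. Integrate $I(f-\tilde f)$ by parts, and use
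Lemma~\ref{lem.noise}(b) with $\gamma=\Lambda^Cm^{-1/3}$ and
$z=\sqrt m/(1+RT)$. This gives
\[
 \av{(|I(f-\tilde f)|-\sqrt m)^+}\preceq\Lambda^Cm^{-1/6}.
\]
Altogether, for $A$ determined at time $0$,
\begin{equation}\label{eq.local}
 \av{(\eta-\kappa u\sqrt m)^+;A}
 \preceq\kappa\sqrt m\,e^{-u}|A|+\Lambda^Cm^{-1/6}.
\end{equation}

Take for $A$ the set of all links, and $u=\Lambda^3/8$.
With~(\ref{eq.C2}), this proves~(\ref{eq.far}). It also
gives~(\ref{eq.hyp}) for $h\geq h_0$ and $\beta=\Lambda^Cm^{-2/3}$, and
hence the last assertion of the theorem.

Finally, take $A=\{X(0)\leq x+h_0\}$. By~(ii),
$|A|\preceq F_T(x+2h_0)+\Lambda^Cm^{-2/3}$. By~(\ref{eq.osc}), the links
outside $A$ with $X_k(T)\leq x$ are in proportion $\preceq m^{-100}$.
They contribute to the left-hand side of~(\ref{eq.main}) an amount
$\preceq h_0m^{-100}+\av{(\eta-h_0)^+}\preceq\Lambda^Cm^{-1/6}$. So
(\ref{eq.main}) follows from~(\ref{eq.local}).
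\end{proof}

\section{On the stationary regime near $\rho=1$}\label{sec.asym}

The unused bandwidth determines $F$ through a linear equation. Fix an
integer $b\geq-1$, and let
\[
 \psi_t(x)\egaldef F_t(b+x),\qquad
 \omega_t(x)\egaldef\av{w(t);X(t)=b+x+1}.
\]
The processes $\psi(x)$ have bounded drifts and vanishing martingale
parts. Hence $(\psi,\int\omega\,dt)$ is tight as $N\to\infty$, and every
limit point satisfies, for integers $x\geq1$ and almost all $t\in\RR$,
\begin{equation}\label{eq.heat}
 \partial_t\psi(x)=\psi(x+1)-\psi(x)
 +\rho\bigl(\psi(x-1)-\psi(x)\bigr)-\omega(x).
\end{equation}
An inequality between finitely many values of $\psi$ which holds for all
limit points holds for $F$ in the sense of $\preceq$.

Let $Z$ be the walk with up rate $1$ and down rate $\rho$. Let $\tau$ be
its hitting time of $0$, and $p_s(x,x')$ its transition function when
killed at $0$. Put $\phi(x)\egaldef1-\rho^x=\PP_x(\tau=\infty)$. By
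Lemma~\ref{lem.exp}, $\psi_t(x)\to1$ as $x\to\infty$, uniformly in $t$.
Thus~(\ref{eq.heat}) gives $\psi=\tilde\psi-\Gamma\omega$, where
\begin{equation}\label{eq.repr}
\begin{split}
 \tilde\psi_t(x)&\egaldef\phi(x)
   +\EE_x\bigl[\psi_{t-\tau}(0);\tau<\infty\bigr],\\
 \Gamma\omega_t(x)&\egaldef
   \int_0^\infty\sum_{x'}p_s(x,x')\,\omega_{t-s}(x')\,ds .
\end{split}
\end{equation}

The upper bound is proved by descending induction on a property saying
that little bandwidth is lost above $b$. Let
$z_b\egaldef\Lambda^4\sqrt b$ and $b_0\egaldef\lceil100\eps^{-2}\rceil$.
Denote by $\mathcal H(b)$ the pair of conditions
\begin{align}
 bW(b)&\preceq\Lambda^{2/3}+\log^3\bigl(1+\sqrt b\,F(b+z_b)\bigr),
   \label{eq.H1}\\
 W(x)&\preceq x^{-9/8},\qquad\forall x\geq b+z_b.\label{eq.H2}
\end{align}
Since $W(x)\preceq e^{5/\eps-\eps x/8}$ by Lemma~\ref{lem.exp},
$\mathcal H(b_0)$ holds.

\begin{lemme}\label{lem.heat}
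Let $\Lambda/(2\eps)\leq b\leq b_0$ and assume $\mathcal H(b)$. Then
$1-F(2b)\preceq\Lambda^{-3}$ and, for $\sqrt b\leq x\leq x'$,
\begin{align}
 F(b+x)&\succeq(1-\Lambda^{-1/4})\,\phi(x),\label{eq.lowF}\\
 F(b+x')&\preceq\Lambda^4\,\frac{x'}x\,F(b+x).\label{eq.harnack}
\end{align}
\end{lemme}

\begin{proof}
We work with a limit point and with integer $x,x'$; rounding is absorbed
by the margins below. For $n=1,2,4,8,\ldots$, we claim that
\begin{equation}\label{eq.green}
 \int_0^\infty\max_{n/2<i\leq n}p_s(x,i)\,ds
 \leq Cn\,\frac{\phi(x)}{\phi(x\vee n)}.
\end{equation}
The times $s\leq n^2$ contribute at most $Cn$, because
$p_s\leq C/\sqrt s$. Exponential tilting with parameter $1/n$ gives
$p_{n^2}(j,i)\leq Cn^{-1}e^{-j/n}$ for $i\leq n$. Also
$\int p_s(x,j)ds\leq\int p_s(j,j)ds=\phi(j)/\eps\leq j$. By the
semigroup property, the later times contribute at most $Cn$ as well.
When $x<n/2$, the walk must first reach $n/2$, which has probability
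$\phi(x)/\phi(n/2)$. This proves~(\ref{eq.green}).

Split $\Gamma\omega$ along the blocks $(n/2,n]$, and use
$1/\phi(x)\leq1+1/(\eps x)$. By~(\ref{eq.H2}), the blocks with
$n\geq2z_b$ contribute at most
\begin{equation}\label{eq.farblocks}
 C\phi(x)\sum_n(n+\eps^{-1})(b+n)^{-9/8}\leq Cb^{-1/8}\phi(x).
\end{equation}
A source carried by the other blocks, with total mass at most
$\omega_*$ at all times, contributes at most
\begin{equation}\label{eq.nearblocks}
 C\omega_*\phi(x)\Bigl(z_b+\frac1\eps\log\bigl(2+z_b/x\bigr)\Bigr),
\end{equation}
and also at most $C\omega_*z_b$. By~(\ref{eq.H1}), one can take
$\omega_*=C\Lambda^3/b$. Hence
$1-\psi(b)\leq\rho^b+Cb^{-1/8}\leq\Lambda^{-3}$, and
$\Gamma\omega\leq C\Lambda^3\phi$ everywhere.

By the hitting time theorem, $\tau$ has density
$(x/s)\PP(Z_s-Z_0=-x)$ under $\PP_x$. The last probability equals
$e^{-(1+\rho)s}\rho^{x/2}\mathrm I_x(2s\sqrt\rho)$, where $\mathrm I_x$
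is the modified Bessel function, and it decreases with $x$. So does
$\phi(x)/x$. Thus $\tilde\psi_t(x)/x$ decreases with $x$, and
\begin{equation}\label{eq.har0}
 \psi_t(x')\leq\frac{x'}x\bigl(\psi_t(x)+C\Lambda^3\phi(x)\bigr),
 \qquad1\leq x\leq x'.
\end{equation}

Suppose that, at some time, $\psi_t(x)<\phi(x)$ for some $x\leq2z_b$.
Then (\ref{eq.har0}) gives
$\sqrt b\,\psi_t(z_b)\leq C\Lambda^7\eps b$. By~(\ref{eq.H1}), at almost
all such times the total mass of $\omega_t$ is at most
\[
 \omega_*=\bigl(\Lambda^{2/3}+C\log^3(\eps b)\bigr)/b .
\]
The function $(\phi-\psi)^+$ vanishes at $0$ and at infinity. It is a
subsolution of the heat equation of $Z$ with source
$\omega\ind{\psi<\phi}$, so it is at most
$\Gamma(\omega\ind{\psi<\phi})$. Apply~(\ref{eq.farblocks}),
and~(\ref{eq.nearblocks}) with the new $\omega_*$. Since
$\eps b\geq\Lambda/2$, we get
$\phi-\psi\leq C\Lambda^{-1/3}(\log\Lambda)\,\phi$ for $x\geq\sqrt b$.
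This proves~(\ref{eq.lowF}), and then~(\ref{eq.harnack}) follows
from~(\ref{eq.har0}).
\end{proof}

From now on $0<\delta<1/10$ is fixed, and $\eps$ is small in terms of
$\delta$.

\begin{lemme}\label{lem.upper}
$\mathcal H(b)$ holds for all integers $b$ with
$(\frac12+\delta)\Lambda/\eps\leq b\leq b_0$.
\end{lemme}

\begin{proof}
Assume $\mathcal H(b)$ for some $b$ in this range; we prove
$\mathcal H(b-1)$. By Lemmas~\ref{lem.heat} and~\ref{lem.tail}, $m=Kb$
satisfies~(\ref{eq.tail}). Take
\[
 L=4e^{2K/\delta},\qquad h=\Lambda^{1/4}\sqrt m,\qquad D_*=b+2h .
\]
Here $L$ and $\kappa$ are constants, and $h_0=C\Lambda^3\sqrt m$.

\medskip\noindent\emph{Step 1: the probes reach the level $D_*$.}
Consider an admissible probe, at a time when its level is
$D\in[D_*,\rho m)$. By~(\ref{eq.C1}), a link with $X_k\leq D-h$ and
$r_k<\sigma$ has $\xi_k\geq h/(2L)$. By~(\ref{eq.main}), the proportion
of these links is
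\[
 \preceq e^{-c\Lambda^{1/4}}F(D+2h_0)+m^{-3/5}.
\]
Lemma~\ref{lem.heat} gives $F(D+2h_0)\preceq\Lambda^7F(D-h)$ and
$F(D-h)\succeq\phi(h)/2\geq m^{-1/2}$. So they form a fraction $o(1)$ of
$\{X\leq D-h\}$. By~(\ref{eq.lowF}),
\[
 G(\sigma)\succeq g(D)\egaldef(1-o(1))\,\phi(D-b-h),
\]
where the $o(1)$ does not depend on $D$ or $b$. The bound applies also
to higher probes and to earlier times after the launch, and $g$ is
increasing.

Take a subdivision $D=D_0<D_1<\cdots$ of $[D,\rho m]$ with mesh at most
$1$. Since $\phi(h)\geq\sqrt\eps$ and
$b-\Lambda/(2\eps)\geq\delta b$,
\begin{align*}
 \Sigma\egaldef\sum_n\frac{D_{n+1}-D_n}{g(D_n)}
 &\leq(1+o(1))\int_h^{\rho m-b}\frac{dx}{\phi(x)}\\
 &\leq(1+o(1))\Bigl(\rho m-b+\frac1\eps\log\frac1{\phi(h)}\Bigr)
 \leq\rho m-\frac{\delta b}2 .
\end{align*}
Summing Lemma~\ref{lem.order}(b) along the subdivision shows that
$Y\succeq\delta b/2$ for all these probes. Summing
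Lemma~\ref{lem.order}(a) then gives
\[
 \log(m\sigma)\preceq\frac{2\Sigma}{\delta b}+o(1)
 \leq\frac{2K}\delta+o(1),
\]
so that $\sigma\preceq R/2$. By Lemma~\ref{lem.cont}, the probe of level
$D_*$ is admissible.

\medskip\noindent\emph{Step 2: the unused bandwidth.} Use this probe, so
that $D=b+2h$. Note that $D+3h_0\leq b-1+z_{b-1}$.
Condition~(\ref{eq.H2}) for $b-1$ follows from~(\ref{eq.far}) when
$x\leq m$, and from~(\ref{eq.tail}) when $x>m$.

Let $A$ be the set of unsaturated links with $b\leq X_k\leq D+h_0$. Let
$B\subset A$ be as large as possible subject to $|B|\leq m^{-1/3}$. No
connection joins two unsaturated links. So, for $k\in A$, every copy at
$k$ leading to $B$ is counted in $Q_k$, and $Q_k\leq\xi_k+2h$. Together
with~(\ref{eq.C2}), this gives
\begin{equation}\label{eq.unsat}
 Y|B|\leq\eta_k+2h,\qquad mw_k\leq2L(\eta_k+h),\qquad\forall k\in A.
\end{equation}
Put
\[
 \ell=\log\bigl(1+\sqrt{b-1}\,F(b-1+z_{b-1})\bigr),\qquad
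 u=\lceil\Lambda^{1/4}+\ell\rceil,\qquad z=\kappa u\sqrt m\geq h .
\]
The integer $u$ is random but at most $C\Lambda$. Hence~(\ref{eq.main})
applies, and gives $\av{(\eta-z)^+;A}\preceq C$.

If $Y|B|\geq4z$, then $\eta\geq2z$ on $A$, so that
$|A|\preceq C/z\leq Cz/m$. Otherwise $|B|\leq Cz/m$, which is much less
than $m^{-1/3}$, and so $A=B$. In both cases $|A|\preceq Cz/m$. Now
(\ref{eq.unsat}) and~(\ref{eq.far}) yield
\[
 mW(b-1)\preceq C+Cz|A|\preceq Cu^2\leq\Lambda^{2/3}+\ell^3,
\]
which gives~(\ref{eq.H1}) for $b-1$.
\end{proof}

The lower bound is obtained by an ascending induction.

\begin{lemme}\label{lem.lower}
Let $\zeta\egaldef\eps^{1/2-3\delta}$. Then $F(b)\preceq\zeta$ for all
integers $b\leq(\frac12-4\delta)\Lambda/\eps$.
\end{lemme}

\begin{proof}
By Lemmas~\ref{lem.upper}, \ref{lem.heat} and~\ref{lem.tail},
$m=K\lceil\Lambda/\eps\rceil$ satisfies~(\ref{eq.tail}). Take
\[
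 L=\Lambda^5,\qquad h=\eps^{-1/2-\delta}\geq h_0,\qquad
 \Delta=\eps^{-1/2-2\delta}.
\]
One has $F(-1)=0$. Assume that $F(b)\preceq\zeta$ for some $b\geq-1$ in
the stated range. By~(\ref{eq.repr}),
\begin{equation}\label{eq.upF}
 F(b+x)\preceq\zeta+\eps x,\qquad\forall x\geq0 .
\end{equation}
It suffices to prove that the event $E=\{F_0(b+1)\geq\zeta\}$ has a
probability tending to $0$. We argue on $E$.

As $w\geq0$ and $\eps\leq\nu/4$, the bound~(\ref{eq.displ}) on $[-s,0]$,
with $z=h/2+\nu s/4$ and $\theta=\nu/8$, shows that
\begin{equation}\label{eq.past}
 F_{-s}(b+h+\nu s/2)\succeq\zeta/2,\qquad\forall s\geq0.
\end{equation}
Let $D_*=b+\zeta/\eps$. Consider a probe with $D(0)\geq D_*$, admissible
up to time $0$, and a time $t\leq0$ after its launch. Its level is then
$D\geq D_*+\nu|t|$. Index by $n=0,\ldots,n_*$ the probes with levels
$D_n=D+n\Delta<\rho m$ at time $t$, and by $n_*+1$ the probe of level
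$\rho m$. Use the window $[t-T,t]$, and put
\[
 X^0=X(t-T),\qquad\pi_n=F_{t-T}(D_n),\qquad
 A=\{X(t)\leq(D+b)/2+h\}.
\]
By~(\ref{eq.past}), $|A|\succeq\zeta/2$ and $\pi_n\succeq\zeta/2$.

\medskip\noindent\emph{Step 1: the increments of $Y$.} Let $n<n_*$. Take
a probe of level $D'\in[D_n,D_{n+1}-3h]$, and let $B=\{X^0<D'+h\}$. At
each time of the window, (iii) gives $a'_j\geq\sigma_{n+1}$ for $j\in B$.
Likewise, (i) shows that the probes of levels $D'$ and $D_n$ have the
same rate $a_j$ for $j\notin B$. By Theorem~\ref{theo.comp}, the
exceptions are in proportion $\preceq m^{-3/5}$.

Write $y^n$ for the contents of probe $n$. By~(\ref{eq.probe}), the
quantities $(y'_j-Y_{n+1})^+$ for $j\in B$, and $y'_j-y^n_j$ for
$j\notin B$, decay at relative rate at least $1/m$, apart from a source
at most $L$ when $j$ is exceptional. Since
$me^{-\Lambda^2}+Lm^{2/5}\leq h$, at time $t$
\begin{equation}\label{eq.yY}
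 \av{(y'-Y_{n+1})^+;B}\preceq h,\qquad\av{y'-y^n;B^c}\preceq h .
\end{equation}
Choose $D'=D_{n+1}-3h$. Then $\av{y'-y^n}\succeq\Delta-3h-1$, while
$y^n_j\geq Y_n$ and $|B|\leq\pi_{n+1}$. Therefore
\begin{equation}\label{eq.incr}
 \pi_{n+1}(Y_{n+1}-Y_n)\succeq\Delta-6h .
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound for $Y_1$.} Suppose that
$n_*\geq1$. Take $n=0$ and $D'=D$ in~(\ref{eq.yY}), so that
$B=\{X^0<D+h\}$ and $\av{y;B}\preceq\pi_1Y_1+h$. Let $Q'_k$ count the
copies in $Q_k$ which lead to $B^c$. Connections leave behind them a
copy leading to $j$ at total rate
\[
 \sum_{e\ni j}(q_e-a_j)^+\leq\sum_{e\ni j}(q_e-\sigma)^+\leq w^\sigma_j.
\]
By~(\ref{eq.osc}) and~(\ref{eq.far}),
$\av{Q'}\preceq2Tm^{-8/7}\leq1$. Since $\tilde X_k-X_k\leq Q_k$,
\[
 D-X_k\leq\av{y;B}+\eta_k+Q'_k .
\]
Average this over $A$, using $\av{(\eta-h)^+}\preceq1$ and
$1/\zeta\leq h$. We get $(D-b)/2\preceq\pi_1Y_1+Ch$.
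By~(\ref{eq.upF}), $\pi_1\preceq3\eps(D-b)$. Hence
$Y_1\succeq1/(7\eps)$.

\medskip\noindent\emph{Step 3: the probes reach the level $D_*$.}
By~(\ref{eq.C1}) and~(\ref{eq.main}), all links of $A$ but a proportion
$\preceq1/h$ have $r_k\geq\sigma_0$. So $G(\sigma_n)\succeq\zeta/4$ for
all $n$. By Lemma~\ref{lem.order}(a), for every $n\leq n_*$,
\[
 \log\frac{\sigma_n}{\sigma_{n+1}}\preceq\frac{CL\Delta}{\zeta m}=o(1).
\]
We use this for $n\leq2$ and $n=n_*$. For $3\leq n<n_*$, (iii) gives
$G(\sigma_n)\succeq\pi_{n-1}/2$. Then Lemma~\ref{lem.order}(a)
and~(\ref{eq.incr}) give
\[
 \log\frac{\sigma_n}{\sigma_{n+1}}
 \preceq\frac{2\Delta}{\pi_{n-1}Y_n}
 \preceq\frac{4(Y_{n-1}-Y_{n-2})}{Y_n}
 \leq4\log\frac{Y_{n-1}}{Y_{n-2}} .
\]
Summing and using Step~2, $m\sigma_0\preceq2(7\eps m)^4\leq L/2$. By
Lemma~\ref{lem.cont}, the probe with $D(0)=D_*$ is admissible on $E$.

\medskip\noindent\emph{Step 4: conclusion.} Apply Step~1 to this probe,
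at time $0$. By~(\ref{eq.incr}) and~(\ref{eq.upF}), on $E$,
\[
 \rho m\geq Y_{n_*}
 \succeq\sum_{n=1}^{n_*}\frac{\Delta-6h}{1\wedge(2\zeta+\eps n\Delta)}
 \geq\rho m-b+\frac1\eps\log\frac1\zeta-\frac C\eps .
\]
The last member is deterministic. It exceeds $\rho m$, because
$\eps b\leq\log(1/\zeta)-\delta\Lambda$. This is possible only if
$\PP(E)\to0$.
\end{proof}

\begin{theo}\label{theo.main}
In the stationary regime of the non-oriented star of
Section~\ref{sec.model}, under max-min fairness,
\[
 \lim_{\rho\to1}\ \limsup_{N\to\infty}\
 \EE\Bigl|\frac{(1-\rho)X_k}{\log\frac1{1-\rho}}-\frac12\Bigr|=0 .
\]
In particular, the upper and lower limits of the mean transfer time as
$N\to\infty$ are both equivalent to
$\frac1{2(1-\rho)}\log\frac1{1-\rho}$ as $\rho\to1$.
\end{theo}

\begin{proof}
Lemma~\ref{lem.upper} and~(\ref{eq.lowF}) give
$F((\frac12+3\delta)\Lambda/\eps)\succeq1-o(1)$. Lemma~\ref{lem.lower}
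gives $F((\frac12-4\delta)\Lambda/\eps)\preceq o(1)$.
Moreover~(\ref{eq.tail}) holds with $m=K\lceil\Lambda/\eps\rceil$. Hence
\[
 \av{|\eps X/\Lambda-1/2|}\preceq4\delta+o(1).
\]
By Lemma~\ref{lem.exp}, the left-hand side is uniformly integrable in
$N$. Take expectations and use the symmetry of the links. Then let
$\eps\to0$, and finally $\delta\to0$.
\end{proof}

\section{Complements and open questions}

Bonald and Prouti\`ere~\cite{BP} proved that balanced fairness performs
at least as well as store-and-forward transmission. In the present
network, this bounds its mean transfer time by $2/(1-\rho)$, for every
$N$. By Theorem~\ref{theo.main}, max-min fairness in a large star is
slower by a factor of at least $(\frac14-o(1))\log\frac1{1-\rho}$,
although the network is symmetrical and every route has only two links.
It is still far below the order $(1-\rho)^{-2}$ predicted in~\cite{FL}
for the min policy.

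The theorem concerns the iterated limit, with $N\to\infty$ first. We
have not shown that the law of $X_k$ converges for fixed $\rho$. The
proof avoids this question by bounding all limit points.

The star with distinct inbound and outbound links is not covered. There
one has two families of probes, each driven by the links of the other
side. The missing step is to show that the two empirical measures remain
close to each other near their lower edge. We expect the same
equivalent.

For routes made of $d\geq3$ links chosen uniformly, the heuristic of
Section~\ref{sec.model} becomes $X'(u)\approx u^{d-1}p'(u)$, with a
cut-off at $u\approx\eps\sqrt{\EE X_k}$. This leads us to conjecture a
mean transfer time of order $(1-\rho)^{-2+2/d}$.

\end{document}
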